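\documentclass[12pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\td}{\mathbb{T}^d}
\newcommand{\rd}{\mathbb{R}^d}
\newcommand{\Hb}{\overline{H}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\step}[1]{\medskip\noindent\textit{Step #1.}}
\title{Feedback strategies with horizon-independent accuracy\\ in weak KAM theory with nonsmooth Lagrangian}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study stationary feedback strategies for a continuous superlinear Lagrangian on the $d$-dimensional torus. Proximal aiming gives a strategy that loses at most $(r+1)\varepsilon$ on a time interval of length $r$. We prove that, for $d\neq 2$, this bound can be replaced by $\varepsilon$ plus a term that vanishes with the fineness of the time partition. For $d\geq 3$ this term has the best possible order. Hence a single strategy attains the Ma\~n\'e critical value exactly. For $d=2$ we construct a Lagrangian for which no such strategy exists. In no dimension can one take $\varepsilon=0$.

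\medskip\noindent\textbf{MSC (2020):} 49N35, 49J52, 49L25, 35F21.
\end{abstract}

\section{Introduction}
The subject of this paper is the accuracy that one fixed feedback strategy can maintain over arbitrarily long time intervals in a variational problem on the torus $\td$.

The setting is that of weak KAM theory \cite{Fathi}. Let $L$ be a continuous superlinear Lagrangian, not necessarily convex in the velocity, and put $H(x,p)\triangleq\max_{v}[pv-L(x,v)]$. By \cite{LPV}, the equation
\begin{equation}\label{eq:HJ}
H(x,-\nabla\varphi)=\Hb
\end{equation}
has a viscosity solution $(\varphi,\Hb)$, and the constant $\Hb$ is unique. We measure the quality of a curve $x(\cdot)$ on $[0,r]$ by its \emph{regret}
\begin{equation}\label{eq:regret}
R\triangleq\varphi(x(r))-\varphi(x(0))+\int_0^r\big[L(x(t),\dot x(t))+\Hb\big]dt.
\end{equation}
The weak KAM theorem says that the infimum of $R$ is zero for every initial point and every $r$. For continuous Lagrangians that are convex in the velocity, see \cite{FS,DZ}.

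Averboukh \cite[Theorems 3.2 and 5.1]{Av} proved a feedback version of this theorem without convexity. He used the step-by-step motions of Krasovskii and Subbotin \cite{KS} and the proximal aiming of Clarke, Ledyaev and Subbotin \cite{CLS}. For each $\varepsilon>0$ he obtained a stationary strategy such that
\begin{equation}\label{eq:old}
R\leq(r+1)\varepsilon
\end{equation}
for all initial points and all sufficiently fine partitions $\Delta$ of $[0,r]$. The term $r\varepsilon$ comes from the regularization of $\varphi$, and it remains when the fineness $d(\Delta)$ tends to zero. Thus the optimal average cost $-\Hb$ is only approached along a family of strategies. Feedbacks with a preassigned accuracy are also known for problems with a terminal time \cite{AB,BP}. For differential games, Subbotina \cite{Sub} showed that a strategy optimal for all initial positions need not exist.

We ask whether the factor $r+1$ in \eqref{eq:old} can be removed. The answer depends on the dimension. Our main result, Theorem~\ref{th:main}, states that for $d\neq2$ and each $\varepsilon>0$ there is a stationary strategy such that
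\begin{equation}\label{eq:new}
R\leq\varepsilon+r\,\eta(d(\Delta)),\qquad\text{where }\eta(\delta)\to0\text{ as }\delta\downarrow0,
\end{equation}
for all initial points, all $r$ and all sufficiently fine partitions. For $d=2$ there is a Lagrangian, convex in the velocity, for which \eqref{eq:new} fails for every strategy and every $\varepsilon$.

If $d\geq3$, then $\eta$ is a constant multiple of the modulus of continuity of $L$ in $x$, and this order is optimal. For a Lagrangian that is Lipschitz in $x$, the loss per unit time is therefore $O(d(\Delta))$. The estimates of \cite{Av} give $O(\sqrt{d(\Delta)})$ even if the strategy is tuned to the partition. First-order rates with a known constant step were obtained for Tonelli Lagrangians in \cite{ST,CM}; see also \cite{San} for nonconvex differential inclusions. In \eqref{eq:new} the steps are arbitrary, and the strategy knows neither them nor their order of magnitude.

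We first obtain \eqref{eq:new} in every dimension by an explicit procedure that stores one real number. For $d\geq3$ we then encode this number in the position. This last step uses transfinite induction, so the resulting strategy is a bounded map for which we claim no measurability. None is needed for step-by-step motions.

Section~\ref{sect:notation} fixes the notation and introduces the transform of $\varphi$ that we use in place of the Moreau--Yosida transform. Section~\ref{sect:upper} constructs the strategies. Section~\ref{sect:lower} contains the two-dimensional counterexample and shows that both terms in \eqref{eq:new} are needed. The resulting weak KAM theorem is stated in Section~\ref{sect:KAM}.

\section{Definitions and notation}\label{sect:notation}
\subsection{Phase space and motions}
We write $\td\triangleq\rd/\mathbb{Z}^d$ and denote the distance on $\td$ by $\rho$. Velocities are columns and covectors are rows. The closed ball in $\rd$ with radius $A$ and center $0$ is $\B_A$. All curves are absolutely continuous. A \emph{modulus} is a nondecreasing function $\eta:[0,\infty)\to[0,\infty)$ with $\eta(\delta)\to0$ as $\delta\downarrow0$.

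A partition $\Delta$ of $[0,r]$ consists of nodes $0=t_0<\dots<t_n=r$. Its steps are $h_i\triangleq t_{i+1}-t_i$, and its fineness $d(\Delta)$ is their supremum. For partitions of $[0,\infty)$ we require $t_i\to\infty$.

\begin{definition}
A \emph{strategy} is an arbitrary map $V:\td\to\rd$. The \emph{motion} generated by $V$, a point $y\in\td$ and a partition $\Delta$ is the curve
\[x(0)=y,\qquad x(t)=x(t_i)+(t-t_i)V(x(t_i)),\quad t\in[t_i,t_{i+1}].\]
We denote its regret \eqref{eq:regret} on $[0,r]$ by $R_V(y,r,\Delta)$.
\end{definition}

\subsection{Viscosity solutions and regret}
Throughout, $L:\td\times\rd\to\mathbb{R}$ is continuous and $\inf_xL(x,v)/|v|\to+\infty$ as $|v|\to\infty$. Let $\partial^-\varphi(x)$ and $\partial^+\varphi(x)$ be the sets of gradients at $x$ of $C^1$ functions that locally touch $\varphi$ at $x$ from below and from above, respectively. A pair $(\varphi,\Hb)$ with continuous $\varphi$ is a viscosity solution to \eqref{eq:HJ} if $H(x,-p)\geq\Hb$ for $p\in\partial^-\varphi(x)$ and $H(x,-p)\leq\Hb$ for $p\in\partial^+\varphi(x)$. We fix such a pair. Since $H$ is coercive, $\varphi$ is Lipschitz with some constant $K$ \cite[Proposition II.4.1]{BCD}.

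Put $\ell\triangleq L+\Hb$. By superlinearity, there is $A\geq1$ such that all minimizers of $v\mapsto pv+\ell(x,v)$ lie in $\B_A$ whenever $|p|\leq K$. Let $M$ be the maximum of $|\ell|$ on $\td\times\B_{A+1}$. Fix a concave modulus $\omega$, positive on $(0,\infty)$, such that
\begin{equation}\label{eq:omega}
|L(x,v)-L(y,v)|\leq\omega(\rho(x,y)),\qquad x,y\in\td,\ v\in\B_A.
\end{equation}
We often use the fact that $\omega(s)/s$ is nonincreasing.

The next statement is contained in \cite[Theorems 3.2 and 4.1]{Av}. We recall a short proof.

\begin{proposition}\label{prop:known}
\textup{(i)} Every curve has nonnegative regret.

\textup{(ii)} For all $z\in\td$ and $h,\sigma>0$ there is a piecewise linear curve on $[0,h]$ that starts at $z$, has velocities in $\B_A$, and has regret at most $\sigma$.
\end{proposition}
\begin{proof}
(i) For almost every $x$ and all $v$ we have $\nabla\varphi(x)v+\ell(x,v)\geq0$. Hence a mollification $\varphi^\sigma$ at scale $\sigma$ satisfies $\nabla\varphi^\sigma(x)v+\ell(x,v)\geq-\omega(\sigma)$ on $\td\times\B_A$. By the choice of $A$, this holds for all $v$. Integrate along the curve and let $\sigma\downarrow0$.

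(ii) Let $\varphi_\varkappa(x)\triangleq\min_b[\varphi(x+b)+|b|^2/(2\varkappa)]$, so that $0\leq\varphi-\varphi_\varkappa\leq K^2\varkappa/2$. If $b$ is a minimizer, then $p\triangleq-b^\top/\varkappa\in\partial^-\varphi(x+b)$. Thus $|p|\leq K$, and some $v\in\B_A$ satisfies $pv+\ell(x+b,v)\leq0$. Testing $\varphi_\varkappa(x+sv)$ with $b-sv$, we get
\[\varphi_\varkappa(x+sv)-\varphi_\varkappa(x)+\int_0^s\ell(x+tv,v)dt\leq s\Big[\omega(K\varkappa+As)+\frac{sA^2}{2\varkappa}\Big].\]
Make $n$ such steps with $s=h/n$, taking first $\varkappa$ small and then $n$ large.
\end{proof}

\subsection{A relaxed Lax--Oleinik transform}
Let $\delta\in(0,1]$ and $\tau\triangleq(d+2)\delta$. For $v\in\B_A$ put
\[\ell_\delta(x,v)\triangleq\min_{y\in\td}\Big[\ell(y,v)+\frac{\omega(\tau)}{\tau}\rho(x,y)\Big].\]
By \eqref{eq:omega}, a point $y$ with $\rho(x,y)\geq\tau$ is no better than $y=x$. So the minimum is attained with $\rho(x,y)\leq\tau$, and
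\begin{equation}\label{eq:ell}
\ell-\omega(\tau)\leq\ell_\delta\leq\ell,\qquad|\ell_\delta(x,v)-\ell_\delta(x',v)|\leq\frac{\omega(\tau)}{\tau}\rho(x,x').
\end{equation}

\begin{definition}
A \emph{plan} is a finite family of pairs $(s_j,v_j)\in[0,\infty)\times\B_A$ with $\sum_js_j=\tau$. We set
\begin{equation}\label{eq:psi}
\psi_\delta(x)\triangleq\min\Big\{\varphi\Big(x+\sum_js_jv_j\Big)+\sum_js_j\ell_\delta(x,v_j):\ (s_j,v_j)_j\text{ is a plan}\Big\}.
\end{equation}
\end{definition}

Apply Carath\'eodory's theorem to the compact set $\{(v,\ell_\delta(x,v)):v\in\B_A\}\subset\mathbb{R}^{d+1}$. It shows that the minimum is attained by a plan with at most $d+2$ pairs. In such a plan some $s_j$ is at least $\delta$.

\begin{proposition}\label{prop:psi}
Let $C_1\triangleq(d+2)(KA+M+\omega(d+2))$. For $\delta,\delta'\in(0,1]$, the function $\psi_\delta$ is $C_1$-Lipschitz, $|\psi_\delta-\varphi|\leq C_1\delta$, and $|\psi_\delta-\psi_{\delta'}|\leq C_1|\delta-\delta'|$.
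\end{proposition}
\begin{proof}
The first two claims follow from \eqref{eq:ell} and the bound $|\ell_\delta|\leq M$. Let $\delta'<\delta$ and $\tau'\triangleq(d+2)\delta'$. We have $\tau\ell_\delta(x,v)=\min_y[\tau\ell(y,v)+\omega(\tau)\rho(x,y)]$, and a minimizer for $\delta'$ can be taken within distance $\tau'$ of $x$. Hence
\[-M(\tau-\tau')\leq\tau\ell_\delta-\tau'\ell_{\delta'}\leq M(\tau-\tau')+(\omega(\tau)-\omega(\tau'))\tau'\leq(M+\omega(\tau'))(\tau-\tau').\]
Multiplying all $s_j$ by $\tau'/\tau$ is a bijection between the two sets of plans. It changes the expression in \eqref{eq:psi} by at most $(KA+M+\omega(\tau'))(\tau-\tau')$.
\end{proof}

\section{Feedback strategies and upper estimate}\label{sect:upper}
\subsection{One step}
Put $C_2\triangleq4A(d+2)+1$. For $\delta\in(0,1]$ and $x\in\td$, let $U_\delta(x)$ be the set of all $v\in\B_A$ such that
\begin{equation}\label{eq:U}
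\psi_\delta(x+hv)-\psi_\delta(x)+\int_0^h\ell(x+tv,v)dt\leq C_2h\,\omega(\delta)\quad\text{for every }h\in(0,\delta].
\end{equation}

\begin{proposition}\label{prop:step}
The set $U_\delta(x)$ has nonempty interior.
\end{proposition}

The proof shifts and prolongs an optimal plan, as is customary in receding horizon control \cite{MRRS}. Bounding the number of fractional weights by the dimension is a classical rounding device; see \cite{BG} and, for differential inclusions, \cite{San}.

\begin{proof}
Take an optimal plan $(s_j,v_j)_j$ at $x$ with $s_1\geq\delta$. Fix $h\in(0,\delta]$ and $\sigma>0$, and put
\[v\triangleq v_1,\qquad x'\triangleq x+hv,\qquad z\triangleq x+\sum_js_jv_j.\]
Let $z(\cdot)$ be the curve on $[0,h]$ from Proposition~\ref{prop:known}(ii). It uses velocities $v'_k$ for times $s'_k$, and it stays within distance $A(\tau-h)+Ah=A\tau$ of $x'$. Since $\ell_\delta\leq\ell$,
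\[\varphi(z(h))+\sum_ks'_k\ell_\delta(x',v'_k)\leq\varphi(z)+\sigma+h\omega(A\tau).\]

Form a new plan by replacing $s_1$ with $s_1-h$ and adding the pairs $(s'_k,v'_k)$. It leads from $x'$ to $z(h)$. Therefore, by \eqref{eq:ell},
\begin{align*}
\psi_\delta(x')&\leq\varphi(z)+\sigma+h\omega(A\tau)+\sum_js_j\ell_\delta(x',v_j)-h\ell_\delta(x',v)\\
&\leq\psi_\delta(x)+\sigma+h\omega(A\tau)+Ah\omega(\tau)-h\ell_\delta(x',v).
\end{align*}
Also,
\[h\ell_\delta(x',v)\geq\int_0^h\ell(x+tv,v)dt-h\omega(A\tau)-h\omega(\tau).\]
Letting $\sigma\downarrow0$, we see that the left-hand side of \eqref{eq:U} is at most $(3A+1)h\omega(\tau)\leq(C_2-1)h\omega(\delta)$.

If $v$ is replaced by $v'\in\B_A$, this left-hand side changes by at most
\[h\Big(C_1|v'-v|+\max_{t\in[0,1]}|\ell(x+tv',v')-\ell(x+tv,v)|\Big).\]
Hence $U_\delta(x)$ contains all points of $\B_A$ that are close enough to $v$.
\end{proof}

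\subsection{Control with one stored number}
We now let the parameter of the transform vary along the motion. It decays with time and is raised after a long step, according to the rule
\[F(m,h)\triangleq\max\{m-h\omega(m),\,2h\}.\]
For $\mu\in(0,1]$, the function $F$ maps $(0,\mu]\times(0,\mu/2]$ into $(0,\mu]$. Given a partition of $[0,r]$, put $D_i\triangleq\max_{j\geq i}h_j$ for $i<n$ and $D_n\triangleq0$.

\begin{proposition}\label{prop:memory}
There is a constant $C_3$, depending only on $d,K,A,M,\omega$, with the following property. Let $\mu\in(0,1]$, $d(\Delta)\leq\mu/2$, $m_0\in(0,\mu]$ and $m_{i+1}\triangleq F(m_i,h_i)$. If a curve $x(\cdot)$ has a constant velocity $v_i\in U_{m_i}(x(t_i))$ on each $[t_i,t_{i+1}]$, then its regret satisfies
\begin{equation}\label{eq:memory}
R\leq C_3\Big(\mu+\sum_{i=0}^{n-1}h_i\omega(D_i)\Big)\leq C_3\big(\mu+r\omega(d(\Delta))\big).
\end{equation}
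\end{proposition}
\begin{proof}
Put $S\triangleq\sum_ih_i\omega(m_i)$, $C'\triangleq C_1A+M+C_1$ and
\[e_i\triangleq\psi_{m_{i+1}}(x(t_{i+1}))-\psi_{m_i}(x(t_i))+\int_{t_i}^{t_{i+1}}\ell(x(t),v_i)dt.\]
If $h_i\leq m_i$, then \eqref{eq:U} and Proposition~\ref{prop:psi} give
\[e_i\leq C_2h_i\omega(m_i)+C_1|m_{i+1}-m_i|.\]
If $h_i>m_i$, then $m_{i+1}-m_i\geq h_i$, and Proposition~\ref{prop:psi} alone gives $e_i\leq C'|m_{i+1}-m_i|$. Since $m_{i+1}-m_i\geq-h_i\omega(m_i)$, we have $\sum_i|m_{i+1}-m_i|\leq\mu+2S$. Thus
\[R\leq2C_1\mu+\sum_ie_i\leq(2C_1+C')\mu+(C_2+2C')S.\]

It remains to estimate $S$. The numbers $a_i\triangleq\max\{m_i,2D_i\}$ satisfy $a_0\leq\mu$ and
\[a_{i+1}\leq\max\{m_i-h_i\omega(m_i),2D_i\}\leq a_i.\]
If $m_i\leq4D_i$, then $h_i\omega(m_i)\leq4h_i\omega(D_i)$. If $m_i>4D_i$, then $a_i=m_i$ and
\[a_i-a_{i+1}\geq\min\{h_i\omega(m_i),2D_i\}\geq\frac{h_i\omega(m_i)}{1+\omega(1)}.\]
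Summation gives $S\leq(1+\omega(1))\mu+4\sum_ih_i\omega(D_i)$.
\end{proof}

\subsection{Strategies for $d\geq3$}
\begin{theorem}\label{th:high}
Let $d\geq3$ and $\mu\in(0,1]$. There is a strategy $V:\td\to\B_A$ such that $R=R_V(y,r,\Delta)$ satisfies \eqref{eq:memory} for all $y\in\td$, all $r>0$ and all partitions with $d(\Delta)\leq\mu/2$.
\end{theorem}

We choose the velocities so that the open rays issued from different points are disjoint. Each position then determines the preceding position and step. Constructions of disjoint curves in space by transfinite induction are well known; see \cite{CC}.

\begin{lemma}\label{lm:code}
Let $d\geq3$ and $\mu\in(0,1]$. There are maps $V:\td\to\B_A$ and $m:\td\to(0,\mu]$ such that, for all $x\in\td$ and $h\in(0,\mu/2]$,
\begin{equation}\label{eq:code}
V(x)\in U_{m(x)}(x),\qquad m(x+hV(x))=F(m(x),h).
\end{equation}
\end{lemma}
\begin{proof}
Let $\mathfrak{c}$ be the least ordinal with the cardinality of the continuum. A nonempty open subset of $\rd$ cannot be covered by fewer than $\mathfrak{c}$ proper linear subspaces. Indeed, it contains an arc of a curve $t\mapsto v_0+(t,t^2,\dots,t^d)^\top$, and a hyperplane meets this curve in at most $d$ points.

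Enumerate the torus without repetitions as $\{x_\xi:\xi<\mathfrak{c}\}$ and fix lifts $\tilde x_\xi\in\rd$. We define $m(x_\xi)$ and $V(x_\xi)$ recursively so that
\begin{enumerate}
\item[(a)] the map $h\mapsto x_\xi+hV(x_\xi)$ is injective on $[0,\infty)$;
\item[(b)] $x_\xi+hV(x_\xi)\neq x_\zeta+h'V(x_\zeta)$ whenever $\zeta<\xi$, $h>0$ and $h'\geq0$.
\end{enumerate}

Suppose that this is done for all ordinals below $\xi$. By (a) and (b), there is at most one pair $(\zeta,h)$ with $\zeta<\xi$, $h\in(0,\mu/2]$ and $x_\xi=x_\zeta+hV(x_\zeta)$. If it exists, put $m(x_\xi)\triangleq F(m(x_\zeta),h)$. Otherwise put $m(x_\xi)\triangleq\mu$. Next, consider the subspaces
\[\operatorname{span}\{k\},\qquad\operatorname{span}\{\tilde x_\zeta-\tilde x_\xi+k,\ V(x_\zeta)\},\qquad k\in\mathbb{Z}^d,\ \zeta<\xi.\]
There are fewer than $\mathfrak{c}$ of them, and they are proper because $d\geq3$. By Proposition~\ref{prop:step}, we can choose $V(x_\xi)\in U_{m(x_\xi)}(x_\xi)$ outside all of them. Then (a) and (b) hold for $\xi$.

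Finally, let $x=x_\zeta$ and $h\in(0,\mu/2]$, and write $x+hV(x)=x_\xi$. Property (a) excludes $\xi=\zeta$, and property (b) with $h'=0$ excludes $\xi<\zeta$. Hence $\xi>\zeta$, and $m(x_\xi)=F(m(x_\zeta),h)$ by construction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:high}]
Take $V$ and $m$ from Lemma~\ref{lm:code}. By \eqref{eq:code}, every motion with $d(\Delta)\leq\mu/2$ satisfies the hypotheses of Proposition~\ref{prop:memory} with $m_i\triangleq m(x(t_i))$.
\end{proof}

\subsection{Strategies for $d=1$}
\begin{theorem}\label{th:circle}
Let $d=1$ and $\varepsilon>0$. There are a bounded strategy $V$, a number $\delta_0>0$ and a modulus $\eta$ such that $R_V(y,r,\Delta)\leq\varepsilon+r\eta(d(\Delta))$ for all $y$, all $r$ and all partitions with $d(\Delta)\leq\delta_0$.
\end{theorem}
\begin{proof}
Taking limits of $\varphi'$, we find for each $x$ a number $p$ with $|p|\leq K$ and $H(x,-p)\leq\Hb$. Let $E$ be the closed set where $\min_pH(x,p)=\Hb$. Outside $E$ this minimum is less than $\Hb$.

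\step{1} Suppose that $E=\varnothing$. By convexity and coercivity, the equation $H(x,-p)=\Hb$ has exactly two roots $p_-(x)<p_+(x)$, and they are continuous in $x$. Put $q\triangleq(p_-+p_+)/2$. Since $H(x,-q(x))<\Hb$, the supersolution property shows that $f(x)\triangleq\varphi(x)-\int_0^xq$ has no local minimum on $\mathbb{R}$. Thus, if $f(a)>f(b)$ for some $a<b$, then $f$ is nonincreasing on $[b,\infty)$. Since $f'$ is periodic, $f$ is monotone in any case.

As $\varphi'\in\{p_-,p_+\}$ almost everywhere, it follows that $\varphi'=p_-$ a.e.\ or $\varphi'=p_+$ a.e. So $\varphi\in C^1$. Let $V(x)\in\B_A$ minimize $\varphi'(x)v+\ell(x,v)$; the minimum is zero. The regret is the integral of this expression along the motion, and the claim follows from its uniform continuity on $\mathbb{T}^1\times\B_A$.

\step{2} From now on $E\neq\varnothing$. Choose $a\in(0,1/8)$ with
\begin{equation}\label{eq:a}
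2\sqrt{2a}\,\big(K(A+1)+M\big)+2Ka\leq\varepsilon/2.
\end{equation}
Let $E_0\subset E$ be a finite $a$-net of $E$, and let $N\triangleq\{x:\rho(x,E_0)<2a\}$. For $e\in E_0$ take $p_e$ with $|p_e|\leq K$ and $H(e,-p_e)=\Hb$, and put $g_e(x,v)\triangleq p_ev+\ell(x,v)$. Then $\min_vg_e(e,v)=0$. The convex hull of the minimizers is the subdifferential of $H(e,\cdot)$ at its minimum point $-p_e$, so it contains $0$. Hence $g_e(e,\cdot)$ has zeros $v_e^-\leq0\leq v_e^+$ in $\B_A$.

For $x\in N$ choose a nearest point $e\in E_0$, write $x=e+s$ with $|s|<2a$, and put
\[V(x)\triangleq v_e^++\sqrt{|s|}\ \text{ if }s\leq0,\qquad V(x)\triangleq v_e^--\sqrt{s}\ \text{ if }s>0.\]
For $x\notin N$ take $V(x)\in U_\varkappa(x)$, where $\varkappa\in(0,1]$ is chosen in Step 4. Let $\delta_0\leq\varkappa$ be so small that $(A+1)\delta_0$ is less than $a/2$ and less than half the distance between any two points of $E_0$. Consider a motion with $\delta\triangleq d(\Delta)\leq\delta_0$, and put $\beta\triangleq(A+1)\delta$.

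\step{3} We estimate the regret after the first node at which the motion is in $N$. A step from $e+s$ either moves strictly closer to $e$ on the same side or ends within distance $\beta$ of $e$. So all later nodes lie in $N$ and have the same nearest point $e$. While $|s|>\beta$, a step $h$ decreases $\sqrt{|s|}$ by at least $h/2$. This stage lasts at most $2\sqrt{2a}$, so its regret is bounded by the first term of \eqref{eq:a}.

Afterwards the motion stays in the region $|s|\leq\beta$, and its regret is at most $4K\beta+\int g_e\,dt$. Here $4K\beta\leq2Ka$, and the velocity is within $\sqrt\beta$ of $v_e^-$ or $v_e^+$. By continuity and the finiteness of $E_0$, we have $g_e\leq\eta(\delta)$ along this part for some modulus $\eta$. The two stages together contribute at most $\varepsilon/2+r\eta(\delta)$.

\step{4} Let $[0,t]$ be the remaining initial part of the motion. By \eqref{eq:U} and Proposition~\ref{prop:psi}, its regret is at most $2C_1\varkappa+C_2t\omega(\varkappa)$. If $t>0$, this part lies in the compact set $Q\triangleq\{x:\rho(x,E)\geq a/2\}$.

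Convexity of $H$ and a partition of unity give $c>0$ and a continuous function $p$ on $Q$ with $H(x,-p(x))\leq\Hb-c$. Since $Q\neq\mathbb{T}^1$, we can extend $p$ to a continuous function with zero mean. Then $p=u'$ with $u\in C^1(\mathbb{T}^1)$, and $u'(x)v+\ell(x,v)\geq c$ for $x\in Q$. Hence the regret on $[0,t]$ is at least $ct-C'$, where $c$ and $C'$ do not depend on $\varkappa$.

If $C_2\omega(\varkappa)\leq c/2$, the two bounds give $t\leq T\triangleq2(C'+2C_1)/c$. Choose such a $\varkappa$ with $2C_1\varkappa+C_2T\omega(\varkappa)\leq\varepsilon/2$. The initial part then contributes at most $\varepsilon/2$.
\end{proof}

\section{Lower estimates}\label{sect:lower}
In this section, subscripts of points and velocities denote coordinates. By Proposition~\ref{prop:known}, the infimum of the action $\int_0^rL\,dt$ over all curves is $-\Hb r+O(1)$. We use this to identify $\Hb$.

\subsection{The two-dimensional torus}
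\begin{theorem}\label{th:plane}
There is a continuous superlinear Lagrangian on $\mathbb{T}^2\times\mathbb{R}^2$, convex in $v$ and with $\Hb=0$, that has the following property. For each strategy $V$ there is $c>0$ such that, for every $\delta>0$, some motion generated by $V$ on $[0,\infty)$ with $d(\Delta)\leq\delta$ satisfies
\begin{equation}\label{eq:linear}
\int_0^rL(x(t),\dot x(t))dt\geq cr-2\quad\text{for all }r>0.
\end{equation}
\end{theorem}

In the example, optimal curves follow an irrational direction and make steep detours at arbitrarily small scales. An accurate strategy must reproduce these detours when the steps are short. A long step made during a detour is expensive. On a surface this step also crosses an accurate trajectory, so the procedure can be repeated.

\begin{proof}
There are six steps.

\step{1} \emph{The Lagrangian.} Fix an irrational $\theta\in(0,1)$ and write
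\[u\triangleq x_2-\theta x_1,\qquad w=w(v)\triangleq v_2-\theta v_1.\]
Let $Z\subset\mathbb{R}$ be a closed, nowhere dense, $1$-periodic set that contains $0$ and has measure $1/2$ in $[0,1]$. We call the components of $\mathbb{R}\setminus Z$ \emph{gaps}. Let $I_1,I_2,\dots$ be the gaps in $[0,1]$.

In $I_k$ choose, from left to right, four disjoint closed intervals $J_{k,1},\dots,J_{k,4}$ of equal positive length. Choose smooth functions $a_{k,j}:\mathbb{R}\to[0,1]$ that equal $1$ on $J_{k,j}$ and have pairwise disjoint supports in $I_k$. Take integers $N_k\geq100\cdot2^k(1+\max_j\|a'_{k,j}\|_\infty)$. Put
\[(\sigma_j)\triangleq(1,-1,1,-1),\qquad(\alpha_j)\triangleq(0,0,\tfrac14,\tfrac14),\qquad f(s)\triangleq\operatorname{dist}(s,\mathbb{Z}).\]
For $x_1\in[0,1]$ define
\begin{align*}
\Phi(x)&\triangleq-\sum_{k,j}\sigma_jN_k^{-1}a_{k,j}(x_1)f(N_ku+\alpha_j),\\
g(x)&\triangleq-\sum_{k,j}\sigma_jN_k^{-1}a'_{k,j}(x_1)f(N_ku+\alpha_j),\\
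b(x)&\triangleq\sum_{k,j}\sigma_j\mathbf{1}_{J_{k,j}}(x_1)\sin2\pi(N_ku+\alpha_j).
\end{align*}
These functions are $1$-periodic in $x_2$ and vanish for $x_1\in Z$, so they define functions on $\mathbb{T}^2$. The first two series converge uniformly. Hence $\Phi$ and $g$ are continuous, $|\Phi|,|g|\leq1/100$, and $g$ is the derivative of $\Phi$ along $(1,\theta)^\top$. Moreover, $\Phi$ is $1$-Lipschitz in $x_2$.

Let $\chi(x_1)$ be the distance from $x_1$ to the closed set formed by $Z$ and the integer translates of the endpoints of all $J_{k,j}$. We set
\[L(x,v)\triangleq|w|+|v_1-1|-g(x)v_1+\chi(x_1)|w-b(x)|+\big((|v|-3)_+\big)^2.\]
The function $b$ is bounded, and it is continuous where $\chi>0$. So $L$ is continuous. It is convex and superlinear in $v$, and
\begin{equation}\label{eq:Llow}
L(x,v)\geq|w|+\tfrac12|v_1-1|-\tfrac1{100}.
\end{equation}

\step{2} \emph{Optimal curves.} We lift curves to $\mathbb{R}^2$ and write $v=\dot x$. Since $v=v_1(1,\theta)^\top+(0,w)^\top$, almost everywhere we have $\frac{d}{dt}\Phi(x(t))=gv_1+q$ with $|q|\leq|w|$. Therefore
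\begin{equation}\label{eq:RPhi}
\begin{split}
R_\Phi&\triangleq\Phi(x(r))-\Phi(x(0))+\int_0^rL\,dt\\
&=\int_0^r\Big[(|w|+q)+|v_1-1|+\chi|w-b|+\big((|v|-3)_+\big)^2\Big]dt,
\end{split}
\end{equation}
and all four terms of the integrand are nonnegative.

We claim that $R_\Phi=0$ if and only if $v_1=1$ and $w=b(x)$ almost everywhere. Let $R_\Phi=0$. Then $v_1=1$, and $w=b$ at almost every time with $x_1\notin Z$. On the set of times with $x_1\in Z$, both $\Phi(x(t))$ and $g$ vanish. So $q=0$, and hence $w=0=b$, almost everywhere on this set. Conversely, let $v_1=1$ and $w=b$. Then $|v|<3$. Where $b=0$ we have $q=0$. Where $b\neq0$ we have $\partial\Phi/\partial x_2=-\operatorname{sign}b$, so $q=-|w|$ almost everywhere. The claim follows.

Consider the equation $du/dx_1=b$. Over a gap its solutions are unique. The flows over the first and second of the four intervals are mutually inverse, and so are the flows over the third and fourth. Thus $u$ takes the same value at both ends of each gap. Since $b=0$ over $Z$, every absolutely continuous solution is constant on $Z$. For each $\lambda\in\mathbb{R}$ exactly one solution equals $\lambda$ on $Z$. Let $\Gamma_\lambda\subset\mathbb{R}^2$ be the corresponding Lipschitz graph $x_2=\theta x_1+u(x_1)$. The curves with $R_\Phi=0$ are exactly those that run along some $\Gamma_\lambda$ with $v_1=1$. In particular, $\Hb=0$.

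The graphs have the following properties.
\begin{enumerate}
\item[(G1)] They partition the plane and are ordered by $\lambda$. For $k\in\mathbb{Z}^2$ we have $\Gamma_\lambda+k=\Gamma_{\lambda+k_2-\theta k_1}$.
\item[(G2)] No $\Gamma_\lambda$ contains a segment whose direction $v$ has $w(v)\neq0$.
\item[(G3)] For each $\lambda$, every gap contains an interval over which $|du/dx_1|\geq2/3$.
\end{enumerate}
Property (G1) follows from uniqueness and periodicity. For (G2), a part of such a segment would lie over an interval where $du/dx_1$ is either zero or a sinusoidal function of $u$. There it cannot be a nonzero constant. For (G3), note that $u$ has the same value at the left ends of the first and third intervals. The right derivatives there are the sine and the cosine of one number, so one of them has modulus at least $1/\sqrt2>2/3$.

We also need a compactness property.
\begin{enumerate}
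\item[(G4)] Let curves $x^n:[0,n]\to\mathbb{R}^2$, given for infinitely many $n$, have bounded initial points and $R_\Phi\leq1/n$. Then a subsequence converges locally uniformly to a curve that runs along some $\Gamma_\lambda$ with $v_1=1$, and the velocities converge weakly in $L^2_{\mathrm{loc}}$.
\end{enumerate}
Indeed, \eqref{eq:RPhi} bounds the velocities in $L^2_{\mathrm{loc}}$. The integral of a continuous Lagrangian that is bounded below and convex in $v$ is lower semicontinuous under this convergence \cite{Ioffe}. So the limit has $R_\Phi=0$ on every interval.

\step{3} \emph{An alternative.} Fix a strategy $V$. Call a point \emph{$(n,\delta)$-good} if every motion from it on $[0,2n]$ with $d(\Delta)\leq\delta$ has $R_\Phi\leq1/n$.

Suppose that, for some $n$, no point is $(n,\delta)$-good for any $\delta>0$. Given $\delta$, we can concatenate motions of duration $2n$, each with $d(\Delta)\leq\delta$ and $R_\Phi>1/n$. This gives \eqref{eq:linear} with $c=1/(2n^2)$.

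We may therefore assume that for each $n$ there is an $(n,\delta_n)$-good point. Decreasing $\delta_n$, we have $\delta_n\leq1/n$. Let $\gamma^n$ be the motion from this point with constant step $\delta_n$, and put
\[G_n\triangleq\gamma^n([0,n])\subset\mathbb{T}^2.\]
For every $z\in G_n$, the motion from $z$ with constant step $\delta_n$ has $R_\Phi\leq1/n$ on $[0,n]$. Indeed, it is a part of a motion from the good point: follow $\gamma^n$ up to $z$ and place a node there.

Fix $\delta\in(0,1]$ and put
\[W\triangleq\{v:\ |v|\leq4,\ |v_1-1|\leq\tfrac12,\ |w(v)|\geq\tfrac12\},\qquad\zeta(s)\triangleq\int_0^s\mathbf{1}_Z(s')ds'.\]

\step{4} \emph{For all large $n$ and all $z\in G_n$, the motion from $z$ with constant step $\delta_n$ has a node $t\leq2$ such that}
\begin{equation}\label{eq:wait}
V(x(t))\in W,\qquad\zeta(x_1(t))-\zeta(x_1(0))\leq\delta.
\end{equation}
Suppose that motions $x^n$ without such a node exist for infinitely many $n$. By (G4), we may assume that they converge to a curve on some $\Gamma_\lambda$ with $x_1(t)=s_0+t$. Let $s_*\leq s_0+1$ be the largest number with $\zeta(s_*)=\zeta(s_0)$. The interval $(s_*,s_*+\delta)$ meets $Z$ in a set of positive measure, so it contains a gap. On this gap $\zeta$ is a constant smaller than $\zeta(s_0)+\delta$. By (G3), there is an interval $[t',t'']\subset(0,2)$ during which the limit curve is over this gap and has $|w|\geq2/3$. Weak convergence gives
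\[\liminf_{n\to\infty}\int_{t'}^{t''}|w(\dot x^n(t))|dt\geq\tfrac23(t''-t').\]

By \eqref{eq:RPhi}, the times at which $|\dot x^n|>4$ or $|\dot x^n_1-1|>1/2$ form a set of measure at most $2/n$. By the $L^2$ bound, they contribute $o(1)$ to this integral. So for large $n$ the motion $x^n$ uses a velocity from $W$ during $[t',t'']$. This velocity was chosen at a node in $[t'-\delta_n,t'']$. By uniform convergence, that node satisfies \eqref{eq:wait} for large $n$, a contradiction.

\step{5} \emph{For all large $n$, all $x\in\mathbb{T}^2$ and all $v\in W$, there is $h\in[\delta/2,\delta]$ with $x+hv\in G_n$.}

Suppose that this fails for pairs $(x^n,v^n)$ along a subsequence. We may assume that the lifted pairs converge to $(x,v)$ with $v\in W$, and that the lifted curves $\gamma^n$ converge to a curve $\gamma$ on some $\Gamma_\lambda$. By (G1) and (G2), there are $h',h''\in[\delta/2,\delta]$ and $\lambda'<\lambda''$ with
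\[P'\triangleq x+h'v\in\Gamma_{\lambda'},\qquad P''\triangleq x+h''v\in\Gamma_{\lambda''}.\]
The numbers $k_2-\theta k_1$ with $k_1$ below any given bound are dense in $\mathbb{R}$. Translating all $\gamma^n$ by one integer vector, we can thus arrange that $\lambda'<\lambda<\lambda''$ and that $\gamma$ starts strictly to the left of $P'$ and $P''$. Then $\gamma$ passes strictly above $P'$ and strictly below $P''$.

For large $n$, the curve $\gamma^n$ crosses, within a fixed time, the vertical strip whose sides pass through $x^n+h'v^n$ and $x^n+h''v^n$. Take a subarc that lies in the strip and joins its sides. By uniform convergence, one end is above the first point and the other end is below the second. So the subarc meets the segment between these points, a contradiction.

\step{6} \emph{The partition.} Fix $n$ so large that $\delta_n\leq\delta$ and the statements of Steps 4 and 5 hold. Start at a point of $G_n$. Use the step $\delta_n$ up to a node satisfying \eqref{eq:wait}, and then make one step $h\in[\delta/2,\delta]$ that ends in $G_n$. Repeat this round indefinitely.

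Each round lasts between $\delta/2$ and $3$. During a round, $\zeta(x_1)$ increases by at most $\delta+3\delta/2$, while $\int|w|dt\geq\delta/4$. If a round ends at time $r$, then
\[\zeta(x_1(r))-\zeta(x_1(0))\leq10\int_0^r|w|dt.\]
Since $|\zeta(s)-s/2|\leq1/2$, it follows that
\[r\leq x_1(r)-x_1(0)+\int_0^r|v_1-1|dt\leq2+20\int_0^r\Big(|w|+\tfrac12|v_1-1|\Big)dt.\]
By \eqref{eq:Llow}, the action on $[0,r]$ is at least $r/25-1/10$. An unfinished round contributes at least $-3/100$. Hence \eqref{eq:linear} holds for all $r$ with $c=1/25$.
\end{proof}

\subsection{Necessity of both error terms}
Let $d$ be arbitrary, and put $\varrho(x)\triangleq\operatorname{dist}(x_1,\mathbb{Z})$.

\begin{proposition}\label{prop:eps}
Let $L(x,v)=\varrho(x)+\max\{|v|,|v|^2\}$. Then $\varphi=\varrho+\varrho^2/2$ and $\Hb=0$ solve \eqref{eq:HJ}. No strategy $V$ satisfies $\lim_{d(\Delta)\downarrow0}R_V(y,1,\Delta)=0$ for every $y\in\td$.
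\end{proposition}
\begin{proof}
For $|p|\leq2$ we have $H(x,p)=(|p|-1)_+-\varrho(x)$. Where $0<\varrho<1/2$, we have $|\nabla\varphi|=1+\varrho$. Where $\varrho=0$, there are only subgradients, and they satisfy $|p|\leq1$. Where $\varrho=1/2$, there are only supergradients, and they satisfy $|p|\leq3/2$. This proves the first claim.

Suppose that such a strategy exists. Let $\delta\in(0,1/10]$, $\varrho(y)>0$ and $t_*\triangleq\min\{\delta,\varrho(y)\}$. If a curve from $y$ has speed at most $1/2$ on $[0,t_*]$, then its regret is at least
\[\int_0^{t_*}\varrho(x(t))(1-|\dot x(t)|)dt\geq t_*\varrho(y)/4.\]
So a sufficiently fine motion from $y$ has a node before $t_*$ at which $|V|>1/2$. At the first such node $\varrho>0$. From there make one step $h\in[\delta/2,\delta]$ that ends at a point with $\varrho>0$, and repeat the construction.

All steps can be taken at most $\delta$. Each round lasts at most $2\delta$ and has action at least $\delta/4$. The regret on $[0,1]$ is therefore at least $1/8-\delta/4-\varphi(y)\geq1/10-\varphi(y)$. Since $\delta$ is arbitrarily small, this is a contradiction when $0<\varphi(y)<1/10$.
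\end{proof}

\begin{proposition}\label{prop:rate}
Let $\omega$ be a concave modulus, positive on $(0,\infty)$, and let
\[L(x,v)=\omega(\varrho(x))+(|v_1|-1)^2+\sum_{j=2}^dv_j^2.\]
Then \eqref{eq:omega} holds and $\Hb=0$. If $\delta\leq1/4$ and $\omega(\delta)\leq4$, every motion with constant step $\delta$ has action at least $r\omega(\delta)/16$ on $[0,r]$ for $r\in\delta\mathbb{N}$.
\end{proposition}
\begin{proof}
Inequality \eqref{eq:omega} follows from the subadditivity of $\omega$. We have $L\geq0$, and fast oscillations with $v_1=\pm1$ near $\varrho=0$ have arbitrarily small average action. So $\Hb=0$.

A step with $|v_1|\notin(1/2,2)$ costs at least $\delta/4$. During any other step, $x_1$ travels at most $1/2$ and spends time at most $\delta/2$ in the region $\varrho<\delta/8$. Such a step costs at least $\frac\delta2\omega(\delta/8)\geq\delta\omega(\delta)/16$.
\end{proof}

\section{Weak KAM theorem}\label{sect:KAM}
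We can now state the main result.

\begin{theorem}\label{th:main}
Let $d\neq2$, let $L$ be continuous and superlinear, and let $(\varphi,\Hb)$ be a viscosity solution to \eqref{eq:HJ}. For each $\varepsilon>0$ there are a bounded strategy $V$, a number $\delta_0>0$ and a modulus $\eta$ with the following property. For all $y\in\td$, all $r>0$ and all partitions $\Delta$ of $[0,r]$ with $d(\Delta)\leq\delta_0$, the motion generated by $V$ satisfies
\[\varphi(y)-\Hb r\leq\varphi(x(r))+\int_0^rL(x(t),\dot x(t))dt\leq\varphi(y)-\Hb r+\varepsilon+r\,\eta(d(\Delta)).\]
In particular,
\begin{equation}\label{eq:uniform}
\sup_{r>0}\ \limsup_{d(\Delta)\downarrow0}\ \sup_{y\in\td}R_V(y,r,\Delta)\leq\varepsilon.
\end{equation}
If $d\geq3$, one can take $\eta=C_3\omega$ and $\delta_0=\frac12\min\{1,\varepsilon/C_3\}$, where $C_3$ does not depend on $\varepsilon$.

If $d=2$, there is a continuous superlinear Lagrangian, convex in $v$, for which the left-hand side of \eqref{eq:uniform} is infinite for every strategy.
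\end{theorem}

The lower bound is Proposition~\ref{prop:known}(i). The upper bound is Theorem~\ref{th:circle} for $d=1$, and Theorem~\ref{th:high} with $\mu=\min\{1,\varepsilon/C_3\}$ for $d\geq3$. The last assertion follows from Theorem~\ref{th:plane}, since $\varphi$ is bounded. By Propositions~\ref{prop:eps} and~\ref{prop:rate}, one cannot in general take $\varepsilon=0$ or $\eta=o(\omega)$.

For the averaged problem the accuracy parameter disappears.

\begin{corollary}
Let $d\neq2$. There is a strategy $V$ such that
\[\lim_{r\to\infty}\frac1r\int_0^rL(x(t),\dot x(t))dt=-\Hb\]
for every initial point and every partition of $[0,\infty)$ whose steps tend to zero. If $d\geq3$, one can also ensure that the regret is bounded on $[0,\infty)$ whenever the steps are nonincreasing and $\sum_ih_i\omega(h_i)<\infty$.
\end{corollary}
\begin{proof}
Take the strategy constructed for Theorem~\ref{th:main} with $\varepsilon=1$. Given $\delta\leq\delta_0$, apply the theorem from a node after which all steps are at most $\delta$. This gives $\limsup_{r\to\infty}R/r\leq\eta(\delta)$. Since $R\geq0$ and $\delta$ is arbitrary, the first claim follows. Under the hypotheses of the second claim, the steps tend to zero and $D_i\leq h_i$. So it suffices to apply \eqref{eq:memory} from a late node.
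\end{proof}

\begin{remark}
Proposition~\ref{prop:memory} holds for $d=2$ as well. The obstruction in Theorem~\ref{th:plane} is thus the absence of memory, and one stored number removes it.
\end{remark}

\begin{remark}
The strategy of Theorem~\ref{th:high} relies on exact knowledge of the position. We do not know whether it can be chosen Borel measurable. We also do not know whether \eqref{eq:uniform} can be achieved for $d=2$ when $L$ is Lipschitz in $x$.
\end{remark}

\end{document}
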